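# A Randomized Polynomial-Time Variable Metric Method for Convex Functions Hidden by a Well-Conditioned Analytic Map of Bounded Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $F=\varphi\circ g$ from values of $F$ alone. The convex function $\varphi$ is unknown and may be nonsmooth. The analytic map $g:\Re^n\to\Re^m$ is also unknown. We assume that its Jacobian has full row rank on the initial level set, and that each monomial in its Taylor series involves at most $k$ variables, as is the case for polynomials of degree $k$. We give a method that finds a global $\varepsilon$-minimizer with probability at least $1-\beta$, using $M^4(n\log(GM/\varepsilon\beta))^{O(k)}$ function values and exact real operations. Here $G$ is a Lipschitz constant of $F$, and $M$ bounds the variation of $g$ on complex unit balls, the pseudoinverse of its Jacobian, and the distance from $g(x)$ to a minimizer of $\varphi$. For fixed $k$ the cost is polynomial, and the steepness of a curved valley enters only through a logarithm. The method learns a nonlinear change of variables by rank-one updates of a positive definite matrix.

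**Keywords:** variable metric methods, curvilinear search, hidden convexity, penalty functions, partial separability, polynomial complexity

## 1. Introduction

In convex minimization, ill-conditioning costs only a logarithm. The ellipsoid method and random walk methods minimize a Lipschitz convex function on a ball in time polynomial in the dimension and the number of correct digits, however thin its level sets are [10, 11]. Three facts are responsible:

- A convex level set is comparable to an ellipsoid, so one positive definite matrix describes it.
- This matrix can be learned from function values.
- Straight steps, scaled by the matrix, cross the level set quickly.

These facts fail when the valley bends. The standard example comes from the problem $\min\{f(x):c(x)=0\}$ and its penalty function

$$p_\mu(x)=f(x)+\frac1{2\mu}\|c(x)\|^2 .$$

A valley of width $w$ around a unit circle contains no segment longer than $O(\sqrt w)$, and no linear change of variables makes it round.

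Coleman, Liu and Yuan [4] respond with a nonlinear change of variables. They search along a curve that follows the level sets of $c$, and they update a positive definite matrix in the new variables. Their curve is computed from $c$ and its Jacobian. A variable metric method, however, is not given its linear change of variables: it learns it. We ask whether a nonlinear change of variables can also be learned at polynomial cost. The problem is

$$\text{minimize } F(x)=\varphi(g(x)),\tag{1.1}$$

where $\varphi:\Re^m\to\Re$ is convex, $g:\Re^n\to\Re^m$, $m\le n$, and only values of $F$ are available. Penalty functions have this form with $g=(f,c)$. So do Rosenbrock's function and its nonsmooth variants, with $g(x)=(x_1,x_2-x_1^2)$.

We say that an analytic map has *interaction order* at most $k$ if each monomial in its Taylor series involves at most $k$ variables. This covers polynomials of degree $k$, and all sums of analytic functions of at most $k$ variables each. The sparsity pattern need not be known.

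Our main result, Theorem 3.2, is that (1.1) can be solved globally in randomized polynomial time when $k$ is fixed and the Jacobian of $g$ has full row rank. The cost is polynomial in $n$, in a bound $M$ on the size and conditioning of $g$ and on the distance to a minimizer of $\varphi$, and in $\log(G/\varepsilon)$, where $G$ is a Lipschitz constant of $F$. No smoothness, strong convexity or growth condition is imposed on $\varphi$. The three facts above are replaced by the following:

- A curved level set is described by a positive definite matrix acting on a vector of *monomials*.
- The matrix is learned by rank-one updates at points of the level set. Each update at least doubles its determinant, so there are few updates.
- A random walk along curves defined by the matrix either crosses the level set quickly or finds a point at which to update.

The last property is the main difficulty, since a learned metric can be badly wrong in places that have not been visited. It rests on an isoperimetric inequality for the region where a polynomial map is small (Lemma 3.3).

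### 1.1. Related and supporting work

Problem (1.1) with invertible $g$ is known as hidden convex optimization. Fatkhullin, He and Hu [7] prove an $\tilde O(\varepsilon^{-3})$ bound for the subgradient method, and a bound of order about $\varepsilon^{-2}$ is reported in [19]. These results allow more general maps than ours, as well as noise. However, the published black-box bounds known to us grow as a power of $1/\varepsilon$ or of a condition number of $\varphi$.

Other approaches assume that the geometry is given. Gauss–Newton methods [15] evaluate $g$ and its Jacobian. Ellipsoid methods on manifolds [5, 21] use a known metric. Lee and Valiant [13] obtain polylogarithmic dependence on $1/\varepsilon$ for star-convex functions, whose valleys are straight.

We use several existing ideas. Sampling a decreasing sequence of level sets or densities is standard for convex problems [6, 11, 14]. Random walks on smooth images of convex bodies are analyzed in [1], without a procedure for rounding thin sets. Polynomial changes of variables are fitted to samples in [16]. The quadratic form that we maintain is an empirical inverse Christoffel function [12], and determinant doubling is used as in [2]. Our step is a tangent move followed by a correction, as in [4] and in the Metropolis method of [20]. Partial separability was introduced into variable metric methods by Griewank and Toint [9].

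### 1.2. Organization

Section 2 presents the algorithm, which minimizes $F$ on a ball whose radius does not depend on $G$ or $\varepsilon$. Section 3 proves the complexity bounds. Section 4 treats penalty functions and shows that far fewer evaluations suffice if subgradients are available and arithmetic is not counted.

## 2. Algorithm

Norms are Euclidean, $B$ is the closed unit ball of $\Re^n$, $n\ge2$, and $|\cdot|$ denotes the volume of a set. An *operation* is an exact arithmetic operation, square root or comparison, a uniform or normal random draw, or an evaluation of $F$. The constants $k\ge1$, $M\ge1$ and $G>0$ are known to the algorithm.

**Definition 2.1.** A point $\bar x$ is *regular* if:

1. $g$ extends holomorphically to the complex ball $\|z-\bar x\|<1$, where it has interaction order at most $k$ and satisfies $\|g(z)-g(\bar x)\|\le M$;
2. $A=g'(\bar x)$ has full row rank, and its pseudoinverse satisfies $\|A^+\|\le M$;
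3. $F$ is $G$-Lipschitz on $\bar x+\frac12B$.

Fix a regular point $\bar x$ and put

$$\Delta=\frac1{1600\,nM^2},\qquad \bar F(y)=F(\bar x+\Delta y),\qquad \bar F^*=\min_B\bar F .$$

The following change of variables is used in the analysis only:

$$\Phi(y)=y+\Delta^{-1}A^+\big[g(\bar x+\Delta y)-g(\bar x)-\Delta Ay\big].$$

It has interaction order at most $k$. Since $AA^+=I$,

$$g(\bar x+\Delta y)=g(\bar x)+\Delta A\,\Phi(y).\tag{2.1}$$

Thus $\bar F=\bar\varphi\circ\Phi$, where $\bar\varphi(u)=\varphi(g(\bar x)+\Delta Au)$ is convex. Part (c) of the next lemma is an instance of Polyak's convexity principle [17].

**Lemma 2.1.**

(a) *$\|\Phi'(y)-I\|\le1/(10n)$ for complex $\|y\|\le10$, and $0.9\le\det\Phi'\le1.11$ on $B$.*

(b) *$\Phi$ has a holomorphic inverse $\Psi$ on $\|u\|\le8$, with $\|\Psi\|\le10$ and $\|\Psi'\|\le1.06$.*

(c) *$\Phi(B)$ is convex, and $0.9B\subset\Phi(B)\subset1.05B$.*

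**Proof:** Cauchy's estimate gives $\|g''\|\le16M$ within distance $1/2$ of $\bar x$. Hence $\|\Phi''(y)\|\le16M^2\Delta=1/(100n)$ for $\|y\|\le10$. As $\Phi(0)=0$ and $\Phi'(0)=I$, (a) follows.

For $\|u\|\le9$, the map $y\mapsto u+y-\Phi(y)$ is a contraction of the ball of radius $10$. This gives (b) and the inclusions in (c).

For real $u$ and a real unit vector $\xi$, we have $\|\Psi'\xi\|\ge0.95$ and $\|\Psi''\|\le1.06^3/200<0.006$. So $\|\Psi'\xi\|^2+\Psi^T\Psi''[\xi,\xi]>0$. Therefore $\|\Psi\|^2$ is convex on $8B$, and $\Phi(B)$ is one of its level sets. □

### 2.1. The metric

Let $0<\varepsilon\le G$ and set

$$b=\lceil\log_2(4G/\varepsilon)\rceil,\qquad d=b+3+\lceil\log_2n\rceil .$$

Let $v(y)\in\Re^N$ list the monomials of degree at most $d$ that involve at most $k$ variables. Then $nd<N\le(nd+1)^k$.

A *metric* is a positive definite matrix $H$ of order $N$. Initially $H=\theta^2I$, where $\theta=N^{-1}(4n)^{-d}$. Given the Cholesky factorization $H=RR^T$, define

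$$\ell(y)=R^{-1}v(y).$$

A point $y\in B$ is *new* for $H$ if $\|\ell(y)\|>1$. At a new point we may update

$$H\leftarrow H+v(y)v(y)^T.\tag{2.2}$$

**Lemma 2.2.** *A metric is updated at most $U=\lceil3N\log_2(2N/\theta^2)\rceil$ times.*

**Proof:** An update multiplies $\det H$ by $1+\|\ell(y)\|^2>2$, and adds at most $N$ to the trace. After $i\ge1$ updates, $2^i\theta^{2N}\le\det H\le(\theta^2+i)^N$. Hence

$$i/N\le\log_2(2N/\theta^2)+\log_2(i/N).$$

Now use $\log_2t\le2t/3$. □

### 2.2. The curved step

Since $v$ contains the coordinates, $\ell'(x)$ has full column rank. Let $Z_x$ be the orthonormal factor in its thin QR factorization, computed by Gram–Schmidt. Define the polynomial map

$$\psi_x(y)=Z_x^T\big(\ell(y)-\ell(x)\big)\in\Re^n .$$

The matrix $\psi_x'(x)$ is nonsingular. So for each $h\in\Re^n$ there is a unique power series $y(t)$ with $y(0)=x$ and $\psi_x(y(t))=th$. Let $Y_x(h)$ be the value at $t=1$ of its truncation at degree $D$. This truncation is computed from $y=x$ by $D$ corrections

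$$y\leftarrow y+\psi_x'(x)^{-1}\big(th-\psi_x(y)\big)\pmod{t^{D+1}},$$

each of which gains one order. The cost is polynomial in $N$ and $D$.

A small perturbation makes the density of the step explicit despite the truncation. For parameters $\delta,\sigma>0$, put $h=\psi_x(y)+\sigma\psi_x'(y)\xi$ and define

$$q_x(y,\xi)=\begin{cases}\dfrac{|\det\psi_x'(y)|}{\delta^n|B|^2}&\text{if }\|h\|\le\delta\text{ and }\|y-Y_x(h)\|\le\sigma,\\[2mm]0&\text{otherwise.}\end{cases}\tag{2.3}$$

**Curved step from $x$ in a set $S\subset B$**

- Draw $h\in\delta B$ and $\zeta\in B$ uniformly and independently.
- Set $y=Y_x(h)+\sigma\zeta$ and $\xi=\sigma^{-1}\psi_x'(y)^{-1}(h-\psi_x(y))$.
- If $y\in S$, move to $y$ with probability $\min\{1,q_y(x,\xi)/q_x(y,\xi)\}$. Otherwise stay at $x$.

Let $\mathcal M(x,\cdot)$ denote the distribution of the resulting point.

**Lemma 2.3.** *If $|S|>0$, then $\mathcal M$ is reversible with respect to the uniform distribution on $S$.*

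**Proof:** The polynomial $\det\psi_x'$ is nonzero and $y$ has a density, so $\xi$ is defined almost surely. The substitutions $(h,\zeta)\mapsto(h,y)$ and $(h,y)\mapsto(\xi,y)$ are one-to-one, with Jacobians $\sigma^n$ and $\sigma^{-n}|\det\psi_x'(y)|^{-1}$. Hence $(y,\xi)$ has density $q_x$. Accepted moves have density

$$\int\min\{q_x(y,\xi),q_y(x,\xi)\}\,d\xi,\tag{2.4}$$

which is symmetric in $x,y\in S$. □

### 2.3. The algorithm

For a target value $\tau$, put $J=nb$, $S_0=B$ and

$$S_j=\{y\in B:\bar F(y)\le\tau+2G(1-1/n)^j\},\qquad 1\le j\le J .$$

Each level has its own metric $H_j$. A *pass* tries to move a random point from $S_0$ to $S_J$. It is abandoned as soon as a metric is updated, and the next pass starts afresh with the improved metrics. The target is found by bisection.

The remaining parameters are chosen for convenience in the proofs:

$$\begin{aligned}
&I_0=\lceil5\ln(4J)\rceil, && s=\frac1{16I_0J}, && L=\lceil\log_2(10^{d+1}N/\theta)\rceil,\\
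&a=\frac{s^2}{256n^3}, && r=\frac{a^3s}{2^{18}n^2L^6}, && \Gamma=2\sqrt{1+U(n+1)^2},\\
&r_1=\frac r{nL^2}, && \delta=\frac{r_1^2}{10^6n\Gamma^2}, && \eta=\frac{\delta r_1}{44n},\\
&\gamma=\frac{a\eta}{1200}, && T=\Big\lceil\frac{128}{\gamma^2}\ln\frac1s\Big\rceil, && \sigma=\frac{\delta^2\theta^2}{10nd^2N},
\end{aligned}\tag{2.5}$$

and $D=\lceil\log_2(8n/\sigma)\rceil$. Only $\theta$ and $\sigma$ can be exponentially small. The integers $J,U,I_0,T,D$ are all $N^{O(1)}$.

```
lo ← F̄(0) − G;  hi ← F̄(0);  ŷ ← 0;
repeat b times
    τ ← (lo + hi)/2;  H_j ← θ²I for j = 0, ..., J−1;
    call Pass until it succeeds, at most 4JU + ⌈8 ln(b/β)⌉ times;
    if it succeeded with x, set hi ← τ and ŷ ← x;  else set lo ← τ;
return x̄ + Δŷ;

Pass:
    draw x uniformly from B;
    for j = 0, ..., J−1
        repeat I₀ times
            if x ∉ S_{j+1}, run a block, that is, repeat T times
                if x is new for H_j, apply (2.2) to H_j and abandon the pass;
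                with probability 1/4, take a curved step in S_j using H_j;
        if x ∉ S_{j+1}, abandon the pass;
    succeed with x;
```

*Figure 1.* Algorithm 1, with failure tolerance $0<\beta\le1/2$.

## 3. Global convergence

We show in Theorem 3.1 that Algorithm 1 minimizes $F$ on a ball about any regular point. Theorem 3.2 then gives the global result under the following assumption.

**Assumption 3.1.** The convex function $\varphi$ has a minimizer $u^*$. Every $x$ with $F(x)\le F(x_0)$ is regular and satisfies $\|g(x)-u^*\|\le M$.

We use four known results. The first two extend from scalar to vector-valued polynomials by taking inner products.

**(F1)** (Markov's inequality.) If $P$ has degree at most $L$, then $\max\|P'\|\le(2L^2/t)\max\|P\|$ on any interval of length $t$.

**(F2)** (Brudnyi and Ganzburg [3].) If $P$ has degree at most $i$ on $\Re^n$, and $E\subset B$ has $|E|\ge\kappa|B|$, then $\sup_B\|P\|\le(4n/\kappa)^i\sup_E\|P\|$.

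**(F3)** (Isoperimetry [6, 14].) Let a convex body of diameter at most $D_0$ be partitioned into measurable sets $A_1,A_2,A_3$, with $\operatorname{dist}(A_1,A_2)\ge t$. Then $|A_3|\ge(2t/D_0)\min\{|A_1|,|A_2|\}$.

**(F4)** (Lovász and Simonovits [14].) Let a Markov kernel $\mathcal P$ be reversible with respect to an atomless distribution $\pi$, and stay in place with probability at least $1/2$. Let $0<s'<1/2$, and suppose that $\int_A\mathcal P(x,A^c)\,d\pi\ge\phi\,(\pi(A)-s')$ whenever $s'<\pi(A)\le1/2$. For a distribution $\nu$, put $h_0=\sup\{|\nu(A)-\pi(A)|:\pi(A)\le s'\}$. Then for every $A$,

$$|\nu\mathcal P^T(A)-\pi(A)|\le h_0+(h_0/s')(1-\phi^2/2)^T .$$

Until Theorem 3.1, we assume that $\bar x$ is regular and $\tau\ge\bar F^*$.

**Lemma 3.1.** *Each $\Phi(S_j)$ is convex and contains a ball of radius $4^{-b-1}$. Moreover, $|S_{j+1}|\ge|S_j|/5$.*

**Proof:** We have $\bar F\le\tau+2G$ on $B$. So each $\Phi(S_j)$, including $\Phi(S_0)$, is the intersection of $\Phi(B)$ with the set $\{\bar\varphi\le\tau+2G(1-1/n)^j\}$, and is convex.

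Let $\bar u$ minimize $\bar\varphi$ on $\Phi(B)$. Since $\bar\varphi(\bar u)\le\tau$, the homothety with center $\bar u$ and ratio $1-1/n$ maps $\Phi(S_j)$ into $\Phi(S_{j+1})$. The remaining claims follow from $(1-1/n)^n\ge1/4$ and Lemma 2.1. □

Now fix a level $j$, and a metric $H$ obtained from $\theta^2I$ by updates at new points of $S_j$. By John's theorem there are coordinates

$$w=Q(\Phi(y)-u_0)$$

in which $S_j$ becomes a convex body $K$ with $B\subset K\subset nB$. Lemmas 2.1 and 3.1 give

$$\|u_0\|\le1.05,\qquad\|Q^{-1}\|\le1.05,\qquad\|Q\|\le n4^{b+1}\le4^{d-2}.$$

Let $\hat\ell(w)=\ell(\Psi(u_0+Q^{-1}w))$. The next lemma shows that the learned metric never understates a length by more than the factor $\Gamma$, wherever the updates were made.

**Lemma 3.2.**

(a) *$\|\hat\ell'(w)\xi\|\ge\|\xi\|/\Gamma$ for all $w\in K$ and all $\xi$.*

(b) *There is a real polynomial map $P$ of degree at most $L$ such that $\|\hat\ell-P\|\le0.1$ at all complex points within distance $1$ of $K$.*

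**Proof:** Because $\Phi$ has interaction order at most $k$, the Taylor polynomial of degree $d$ of $Q(\Phi-u_0)$ has the form $Cv$. Write

$$Q(\Phi(y)-u_0)=Cv(y)+e(y)=CR\,\ell(y)+e(y).\tag{3.1}$$

Since $\|\Phi\|\le11$ on the complex ball of radius $10$, we have $\|e\|\le4^{d-2}\cdot3\cdot5^{-d}\le0.2$ on the complex ball of radius $2$. Hence $\|e'\|\le0.2$ on $B$.

Cauchy's estimate on the polydisc of radius $n^{-1/2}$ bounds each column of $C$ by $(4n)^d$, so $\theta\|C\|_F\le1$. Each update point $y_i$ lies in $S_j$, so $\|Cv(y_i)\|\le n+1$. Therefore

$$\|CR\|^2\le\operatorname{tr}(CHC^T)=\theta^2\|C\|_F^2+\sum_i\|Cv(y_i)\|^2\le\Gamma^2/4 .$$

Differentiating (3.1) with respect to $w$ gives $I=CR\,\hat\ell'+e'\Psi'Q^{-1}$. The last term has norm less than $1/2$, which proves (a).

The map $\ell\circ\Psi$ is holomorphic and bounded by $10^dN/\theta$ on $\|u\|\le8$. Its Taylor polynomial of degree $L$ has error at most $2^{-L}10^dN/\theta\le0.1$ on $\|u\|\le4$. Substituting $u=u_0+Q^{-1}w$ proves (b). □

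Call $w$ *good* if $w+rB\subset K$ and $\|P\|\le8$ on $w+rB$. We will be able to control the curved step only at good points. The set of good points need not be convex, connected or large. Nevertheless, a substantial part of the boundary of any sizable set on which $P$ is small passes through it.

**Lemma 3.3.** *Let $\lambda$ be the uniform distribution on $K$. Let $A,E\subset K$ be measurable, with $\|P\|<3/2$ on $A$ and $s\le\lambda(A)\le1-s$. Suppose that every good point of $A\setminus E$ is at distance at least $\eta$ from every good point of $K\setminus(A\cup E)$. Then $\lambda(E)\ge a\eta/6$.*

**Proof:** Put

$$\rho=\frac s{8n},\qquad\alpha=\frac a{8L},\qquad\kappa=\frac{a\alpha}{16L^2}.$$

Then $r=\kappa\alpha\rho/(32nL^2)$ and $\eta\le r\le\min\{\rho,\alpha/(4L^2)\}$.

Identify a pair $(w,\zeta)\in\Re^n\times B$ with the segment $w(t)=w+t\rho\zeta$, $0\le t\le1$. Let $\Lambda$ be Lebesgue measure on pairs, divided by $|K||B|$. It is invariant under the shifts $(w,\zeta)\mapsto(w(t),\zeta)$ and under reversal of segments.

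*Step 1: many segments leave $A$.* Let $K'=(1-2\rho)K$. Then $\lambda(K\setminus K')\le s/4$ and $K'+2\rho B\subset K$. For $w\in K'$, let $\chi(w)$ be the fraction of $w+\rho B$ that lies on the other side of the partition $\{A,K\setminus A\}$ from $w$. Let $A_1$ and $A_2$ be the parts of $K'\cap A$ and $K'\setminus A$ where $\chi<1/4$, and let $A_3$ be the rest of $K'$.

Two balls of radius $\rho$ whose centers are within $\rho/(2n)$ share at least half their volume. So $\operatorname{dist}(A_1,A_2)\ge\rho/(2n)$. Either $\lambda(A_3)\ge s/4$, or $\lambda(A_1),\lambda(A_2)\ge s/2$ and (F3) applies. In both cases $\lambda(A_3)\ge\rho s/(4n^2)$.

Let $\Omega$ be the set of segments that start in $A$, end in $K\setminus A$, and have an endpoint in $K'$. Using $\chi\ge1/4$ on $A_3$, and reversal, we obtain

$$\Lambda(\Omega)\ge\frac{\rho s}{32n^2}=a .$$

The $r$-neighborhood of each segment in $\Omega$ lies in $K$. For such a segment, let $t_*\le1$ be maximal subject to $\|P(w(t))\|\le3$ on $[0,t_*]$.

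*Step 2: few segments have $t_*<\alpha$.* Fix $\zeta\ne0$ and a line that carries such a segment. The polynomial $\|P\|^2-9$ is not identically zero on this line, so it has at most $2L$ zeros there. Each such segment starts less than time $\alpha$ before a zero, and the line spends time at least $1$ in $K$. By Fubini's theorem, these segments have measure at most $2L\alpha=a/4$.

*Step 3: few segments with $t_*\ge\alpha$ meet a point that is not good during $[0,t_*]$.* Let $\mathcal B$ be the set of pairs $(z,\zeta)\in K\times B$ such that

- $\sup_{z+rB}\|P\|>4$, and
- $\|P(z+t\rho\zeta)\|\le3$ on some interval of length $\alpha$ that contains $t=0$.

We claim that, for each $z$, at most a fraction $\kappa$ of the vectors $\zeta$ have $(z,\zeta)\in\mathcal B$. Suppose not. Let $P_i$ be the homogeneous part of degree $i$ of $P(z+\cdot)$. Repeated use of (F1) gives $\|P_i(\rho\zeta)\|\le3(2L^2/\alpha)^i/i!$ for these $\zeta$. By (F2) and homogeneity,

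$$\sup_{z+rB}\|P\|\le3\sum_{i\ge0}\frac1{i!}\Big(\frac{4n}\kappa\cdot\frac{2L^2}\alpha\cdot\frac r\rho\Big)^i=3e^{1/4}<4 .$$

This contradiction proves the claim. Hence $\Lambda(\mathcal B)\le\kappa$.

Now suppose that $t_*\ge\alpha$ and that some $w(t)$ with $t\le t_*$ is not good. Then $\max_{[0,t_*]}\|P(w(t)+\xi)\|>8$ for some fixed $\xi\in rB$. By (F1), $\|P(w(t)+\xi)\|>4$ on a subinterval of $[0,t_*]$ of length $\alpha/(4L^2)$. For these $t$ we have $(w(t),\zeta)\in\mathcal B$. Integrating over $t$ and using shift invariance, we find that such segments have measure at most $4L^2\kappa/\alpha=a/4$.

*Step 4: the remaining segments meet $E$.* They have measure at least $a/2$, and on each of them $w(t)$ is good for all $t\le t_*$. We claim that each one has an endpoint in $E$ or spends time at least $\eta$ in $E$.

Suppose that neither endpoint is in $E$. If $t_*=1$, then $w(t_*)\notin A\cup E$. If $t_*<1$, then $\|P(w(t_*))\|=3$, and (F1) gives $\|P(w(t))\|\ge3/2$ on $[t_*-\alpha/(4L^2),t_*]$. These points lie outside $A$. If they all lie in $E$, the claim holds.

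We may therefore assume that $w(t_1)\notin A\cup E$ for some $t_1\le t_*$. In $[0,t_1]$, the times spent in $A\setminus E$ and the times spent outside $A\cup E$ form two nonempty sets. Since the speed is at most $1$, these sets are at distance at least $\eta$. So an interval of length $\eta$ between them is spent in $E$, as claimed.

By shift invariance, $a/2\le2\lambda(E)+\lambda(E)/\eta\le3\lambda(E)/\eta$. □

Next we show that curved steps from nearby points overlap if one of the points is good.

**Lemma 3.4.** *Let $w_0$ be good. There is a measure $\nu$ of mass at least $1/25$ such that $\mathcal M(x,\cdot)\ge\nu$ for every $x\in S_j$ whose $w$-coordinate is within $\eta$ of $w_0$.*

**Proof:** Apply (F1) repeatedly on the cube with center $w_0$ and half-side $r/\sqrt n$. It bounds each partial derivative of $P$ of order $i$ at $w_0$ by $8(L^2\sqrt n/r)^i$. Summing the Taylor series gives $\|P(w_0+\xi)\|\le8\exp(nL^2\|\xi\|/r)$ for complex $\xi$. Hence $\|\hat\ell\|\le22$ on the complex ball of radius $r_1$ about $w_0$.

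Let $W=\hat\ell'(w_0)$. By Lemma 3.2 and Cauchy's estimate, its singular values lie in $[1/\Gamma,22/r_1]$. Introduce the coordinates

$$z=(W^TW)^{1/2}(w-w_0),$$

and write $z_x$ for the coordinate of $x$. As a function of $z$, the map $\ell$ is bounded by $22$ on $\|z\|\le r_1/\Gamma$, and its derivative at $0$ has orthonormal columns. Its second derivative is at most $352\Gamma^2/r_1^2$ on the ball of half that radius. So on the complex ball $\|z\|\le10\delta$, its derivative is within $1/(100n)$ of the derivative at $0$.

Let $x$ be real with $\|z_x\|\le\delta$. The columns of $Z_x$ span the range of $\partial\ell/\partial z$ at $z_x$. It follows that, on $\|z\|\le10\delta$,

$$\partial\psi_x/\partial z\ \text{ is within }\ 1/(30n)\ \text{ of a fixed orthogonal matrix.}\tag{3.2}$$

By the contraction principle, $\psi_x$ has a holomorphic local inverse $y_x(h)$ on $\|h\|\le4\delta$. Its values are values of $\Psi$, so $\|y_x\|\le10$. For $\|h\|\le\delta$, Cauchy's estimates give

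$$\|Y_x(h)-y_x(h)\|\le4^{1-D}\le\frac\sigma{2n},\qquad\|y_x''(h)\|\le\frac{10}{\delta^2}.\tag{3.3}$$

Now take real $x,y,\xi$ with

$$\|z_x\|,\|z_y\|\le\delta,\qquad\|z_x-z_y\|\le\Big(1-\frac1{2n}\Big)\delta,\qquad\|\xi\|\le1-\frac1n.\tag{3.4}$$

By (3.2), $\|\psi_x(y)\|\le(1-1/(3n))\delta$ and $y_x(\psi_x(y))=y$. Also $\|\psi_x'(y)\|\le d\sqrt N/\theta$, because $y\in B$. Hence $h=\psi_x(y)+\sigma\psi_x'(y)\xi$ has norm at most $\delta$. Taylor's theorem and (3.3) give

$$\|Y_x(h)-y-\sigma\xi\|\le\frac\sigma{2n}+\frac5{\delta^2}\cdot\frac{\sigma^2d^2N}{\theta^2}=\frac\sigma n .$$

So both conditions in (2.3) hold. Put $c_0=|\det((W^TW)^{1/2}Q)|$. Then (3.2) and Lemma 2.1 give

$$q_x(y,\xi)\ge\frac{0.96\cdot0.9\,c_0}{\delta^n|B|^2}.$$

Since (3.4) is symmetric in $x$ and $y$, the same bound holds for $q_y(x,\xi)$.

The points $x$ in the statement have $\|z_x\|\le22\eta/r_1=\delta/(2n)$. The set $\mathcal N=\{y:\|z_y\|\le(1-1/n)\delta\}$ lies in $S_j$ and has volume at least $\delta^n|B|/(4\cdot1.11c_0)$. For such $x$ and for $y\in\mathcal N$, the density (2.4) is at least $0.864c_0/(4\delta^n|B|)$. Let $\nu$ have this constant density on $\mathcal N$. Its mass exceeds $1/25$. □

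Let $\pi_j$ be the uniform distribution on $S_j$, and let $V\subset S_j$ be the set of points that are new for $H$. For the analysis only, define a chain $\mathcal P$ as follows:

- With probability $1/4$, take a curved step.
- With probability $1/4$, if $x\in V$ and $|V|>0$, jump to a uniform point of $V$.
- In all other cases, stay at $x$.

This chain is reversible with respect to $\pi_j$. Outside $V$ it agrees with the walk in Algorithm 1.

**Lemma 3.5.** *For every measure $\nu$ with $0\le\nu\le\pi_j$, and every measurable $A$,*

$$|\nu\mathcal P^T(A)-\nu(S_j)\pi_j(A)|\le4s .$$

**Proof:** Write $\pi=\pi_j$ and $\operatorname{fl}(A)=\int_A\mathcal M(x,A^c)\,d\pi$. By Lemma 2.1, $\pi$ and $\lambda$ agree within a factor $2$ when $S_j$ is identified with $K$.

First let $A\cap V=\emptyset$ and $2s\le\pi(A)\le1-2s$. Then $\|P\|\le1.1$ on $A$. Let $E$ be the set of points from which a curved step crosses between $A$ and $A^c$ with probability at least $1/50$. By Lemma 3.4, the hypotheses of Lemma 3.3 hold. Reversibility then gives

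$$\operatorname{fl}(A)\ge\frac{\pi(E)}{100}\ge\frac{a\eta}{1200}=\gamma.\tag{3.5}$$

Now let $A$ be any set with $3s\le\pi(A)\le1-3s$. We bound the flow of $\mathcal P$ out of $A$. Passing to the complement if necessary, assume $\pi(A\cap V)\le\pi(V)/2$. If $\pi(A\cap V)\ge\gamma/2$, the jumps contribute a flow of at least $\gamma/16$. Otherwise (3.5) applies to $A\setminus V$, and

$$\operatorname{fl}(A)\ge\operatorname{fl}(A\setminus V)-\pi(A\cap V)\ge\gamma/2 .$$

The curved steps then contribute at least $\gamma/8$.

Thus (F4) applies with $s'=3s$ and $\phi=\gamma/8$. Use it for the distribution $\nu+(1-\nu(S_j))\pi$. This distribution is at most $2\pi$, so $h_0\le3s$. The resulting error is at most $3s+(1-\gamma^2/128)^T\le4s$. □

**Lemma 3.6.** *Whatever happened in earlier passes, a pass succeeds or updates a metric with probability at least $1/2$.*

**Proof:** Fix the metrics at the start of the pass. Define an *auxiliary* pass by deleting the test for new points and using the chain $\mathcal P$ of each level in its blocks. It can be coupled to agree with the true pass until the latter makes an update. So it suffices to show that the auxiliary pass succeeds with probability at least $1/2$.

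Define an *ideal* pass by replacing each block at level $j$ with an independent draw from $\pi_j$. Conditioned on reaching level $j$, its point has distribution $\pi_j$. By Lemma 3.1, it fails with probability at most $J(4/5)^{I_0}\le1/4$.

Consider any block of the ideal pass at level $j$. The law of its starting point, restricted to the event that the block is run, is at most $\pi_j$. Replace the ideal blocks with auxiliary blocks one at a time, from last to first. By Lemma 3.5, each replacement changes the probability of success by at most $4s$. The total change is at most $4sI_0J=1/4$. □

**Theorem 3.1.** *Let $0<\varepsilon\le G$ and $0<\beta\le1/2$. Algorithm 1 always stops after $(nb)^{O(k)}\log(1/\beta)$ operations, where $b=\lceil\log_2(4G/\varepsilon)\rceil$. If $\varphi$ is convex and $\bar x$ is regular, then with probability at least $1-\beta$ its output $x$ satisfies*

$$F(x)\le\min_{\|z-\bar x\|\le\Delta}F(z)+\varepsilon .$$

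**Proof:** The operation count follows from (2.5), the cost of a curved step, and $N\le(nd+1)^k$.

Consider a target $\tau\ge\bar F^*$, and let $n_0=4JU+\lceil8\ln(b/\beta)\rceil$. By Lemma 2.2, at most $JU\le n_0/4$ passes make an update. By Lemma 3.6 and Hoeffding's inequality, the probability that none of $n_0$ passes succeeds is at most $e^{-n_0/8}\le\beta/b$. So with probability at least $1-\beta$, the inequality $\mathrm{lo}\le\bar F^*$ holds throughout the bisection.

We always have $\bar F(\hat y)\le\mathrm{hi}+2G(1-1/n)^J\le\mathrm{hi}+\varepsilon/2$. At termination, $\mathrm{hi}-\mathrm{lo}=2^{-b}G\le\varepsilon/4$. □

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $0<\varepsilon\le G$ and $0<\beta\le1/2$. Given $x_0$, $k$, $M$, $G$ and values of $F$, repeated use of Algorithm 1 finds, with probability at least $1-\beta$, a point $x$ with $F(x)\le\inf F+\varepsilon$. The number of operations is at most*

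$$M^4\Big(n\log_2\frac{GM}{\varepsilon\beta}\Big)^{O(k)},$$

*where the constant in the exponent is absolute.*

**Proof:** Put $t=\Delta/(2M^2)=1/(3200nM^4)$. Let $F(\bar x)\le F(x_0)$. The vector $u=t\Delta^{-1}A^+(u^*-g(\bar x))$ has norm at most $1/2$, so $u=\Phi(y)$ for some $y\in B$. By (2.1),

$$g(\bar x+\Delta y)=(1-t)g(\bar x)+tu^* .$$

Convexity gives

$$\bar F^*-\varphi(u^*)\le(1-t)\big(F(\bar x)-\varphi(u^*)\big).\tag{3.6}$$

Since $F(\bar x)-\bar F^*\le G\Delta$, this also shows that $F(x_0)-\varphi(u^*)\le2GM^2$.

Run Algorithm 1 successively $n_1=\lceil t^{-1}\ln(4GM^2/\varepsilon)\rceil$ times, with accuracy $t\varepsilon/2$ and failure tolerance $\beta/n_1$. Start from $x_0$, and after each run keep the better of the center and the output. All centers are then regular.

If no run fails, (3.6) shows that the gaps $e_i=F(x_i)-\varphi(u^*)$ satisfy $e_{i+1}\le(1-t)e_i+t\varepsilon/2$. Hence $e_{n_1}\le\varepsilon$. Finally, $\varphi(u^*)\le\inf F$. □

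### 3.1. Remarks

The two structural assumptions on $g$ play different roles. Bounded interaction order places $\Phi$, up to a negligible error, in a known linear space of polynomial dimension. Analyticity makes every function in that space behave like a polynomial of degree $L$ in the hidden coordinates. The thinness of the level set affects $L$ only logarithmically.

The algorithm never identifies $g$, and $F$ need not determine it. Lemma 3.2(a) holds simultaneously for every admissible representation of $F$.

## 4. Penalty functions and subgradients

A penalty function does not satisfy Assumption 3.1, because the Jacobian of $(f,c)$ loses rank at stationary points. Theorem 3.1 applies until such a point is near. Let $c:\Re^n\to\Re^m$ with $m<n$, and let the columns of $Z(x)$ be an orthonormal basis of the null space of $c'(x)$.

**Corollary 4.1.** *Let $p=f+\omega\circ c$, where $\omega\ge0$ is convex, and let $G\ge1$. Suppose that at every $x$ with $p(x)\le p(x_0)$:*

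- *$g=(f,c)$ and $F=p$ satisfy conditions 1 and 3 of Definition 2.1;*
- *$c'(x)$ has full row rank, with $\|c'(x)^+\|\le M$;*
- *$f(x)\ge p(x_0)-M$.*

*Let $0<\varepsilon\le1$ and $0<\beta\le1/2$. From values of $p$ alone one can find, with probability at least $1-\beta$, a point with*

$$\|Z(x)^T\nabla f(x)\|\le\varepsilon,\qquad\omega(c(x))\le M,$$

*in $(M/\varepsilon)^{O(1)}(n\log_2(GM/\varepsilon\beta))^{O(k)}$ operations.*

**Proof:** Let $x$ lie in the level set, with $\|Z^T\nabla f\|>\varepsilon$. Cauchy's estimate gives $\|\nabla f\|\le M$. We can solve a system with matrix $g'(x)$ by a normal step for $c$, followed by a step along $ZZ^T\nabla f$ for $f$. This yields a right inverse of norm at most

$$M+(1+M^2)/\varepsilon\le M_1:=3M^2/\varepsilon .$$

So $x$ is regular with constant $M_1$. Let $\Delta_1$ be the corresponding radius. By (2.1) and Lemma 2.1(c), the ball $x+\Delta_1B$ contains a point at which $c$ is unchanged and $f$ is smaller by $\Delta_1/(2M_1)$.

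Run Algorithm 1 repeatedly, with constant $M_1$ and accuracy $\Delta_1/(4M_1)$. Stop at the first center from which $p$ decreases by less than $\Delta_1/(4M_1)$. There are at most $1+4MM_1/\Delta_1$ runs, and we divide $\beta$ among them. If no run fails, the last center has $\|Z^T\nabla f\|\le\varepsilon$. It also has $\omega(c)=p-f\le M$. □

For $p_\mu$ with $\mu\le1$, one can take $G=8M^2/\mu$. The output then satisfies $\|c(x)\|^2\le2M\mu$, and for fixed $k$ and $M$ the cost is polylogarithmic in $1/\mu$. The same dependence holds for nonsmooth exact penalties, and for unequal unknown weights on the constraints.

The large exponents in Section 3 are not forced by a lack of information. Suppose that $\bar x$ is regular, and that a call at $y\in B$ returns $\bar F(y)$ and a subgradient $z\in\Phi'(y)^T\partial\bar\varphi(\Phi(y))$. Then $\|z\|\le G$. Let $y^*$ minimize $\bar F$ on $B$, and define

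$$X^*(y)=\Phi'(y)^{-1}\big(\Phi(y^*)-\Phi(y)\big).$$

Convexity of $\bar\varphi$ gives $z^TX^*(y)\le\bar F^*-\bar F(y)$. Convexity of $\Phi(B)$ shows that $X^*$ is *inward*, meaning that $y^TX^*(y)\le0$ when $\|y\|=1$. The next proof adapts the centerpoint argument, in the spirit of [8, 18], to vector fields.

**Proposition 4.2.** *Let $\mathcal X$ be a known finite set of continuous inward vector fields on $B$, one of which is uniformly within $\varepsilon/G$ of $X^*$. With unlimited computation between calls, $1+(n+1)\ln\#\mathcal X$ calls suffice to find $y\in B$ with $\bar F(y)\le\bar F^*+\varepsilon$.*

**Proof:** We claim that every nonempty subset of $\mathcal X$ has a point $y\in B$ such that, for every $z$, at least a fraction $1/(n+1)$ of its fields satisfy $z^TX(y)\ge0$.

Suppose not. Then $B$ is covered by relatively open sets, each with a vector $z_i$ such that more than a fraction $n/(n+1)$ of the fields satisfy $z_i^TX<0$ throughout that set. Take a subordinate partition of unity $\{\chi_i\}$ with at most $n+1$ terms nonzero at any point, and put $z(y)=\sum\chi_i(y)z_i$. At each $y$, some field is negative against all the active $z_i$, so $z(y)^TX(y)<0$. In particular $z(y)\ne0$. Brouwer's theorem gives a point with $y=-z(y)/\|z(y)\|$. At this point some field has $y^TX(y)>0$, contradicting inwardness.

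Now repeatedly call the oracle at such a point for the surviving fields, and discard those with $z^TX(y)\ge0$. As long as $\bar F(y)>\bar F^*+\varepsilon$, the field close to $X^*$ survives. But no field survives more than $(n+1)\ln\#\mathcal X$ calls. □

Discretizing $y^*$ and the $nN$ Taylor coefficients of $\Phi$ gives a set with $\ln\#\mathcal X=O(nNd\log n)$. So $O(n^2Nd\log n)$ subgradients suffice on each ball. This bound counts oracle calls only.

## 5. Discussion and concluding remarks

The curved path of [4] is built from the constraints. We have shown that such paths can be learned from function values, in polynomial time, when the hidden map is analytic, well conditioned and of bounded interaction order. For this class, a bent valley of width $w$ costs a power of $\log(1/w)$, as a straight one does.

The result has limits. The exponents implied by (2.5) are far too large for computation, and we report no numerical experiments. The analysis assumes exact function values and exact real arithmetic. The dependence on $M$ is polynomial, so maps with exponentially ill-conditioned Jacobians are not handled efficiently.

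Two questions remain open. The first is whether the assumption of bounded interaction order can be removed. The second is whether the evaluation count of Proposition 4.2 can be attained in polynomial time.
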